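\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries Generic linear convergence of the Bregman proximal linearized ADMM to local minimizers of fractional programs}
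\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bregman proximal linearized ADMM of Liu, Chen, Dao, Shao and Jian minimizes a smooth function plus a ratio of nonsmooth convex functions under nonlinear coupling constraints. It is known to converge to a lifted critical point, which need not be critical, at a rate that depends on the Kurdyka--{\L}ojasiewicz (KL) exponent of a Lyapunov function. We strengthen both conclusions for generic data, without changing the method. Suppose that the nonsmooth data are definable and the smooth data are $C^2$. For almost every linear perturbation of the objective, the iterates reach a smooth manifold in finitely many steps and converge linearly, whichever subgradients are used. A simple rule for selecting subgradients makes the limit Fr\'echet critical. On a convex constraint set, random rank-one terms in the Bregman kernels make it a local minimizer almost surely. No KL or error bound condition is assumed, and the linear rate holds even on open sets of data where the KL exponent is arbitrarily close to one.
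\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C32, 90C26, 49J52, 65K05.

\section{Introduction}

We study the fractional program
\begin{equation}\label{eq:prob}
\min\Bigl\{f(u)+\frac{h(x)}{g(x)}:\ F(x)=Mu,\ x\in\cS,\ u\in\R^m\Bigr\}.
\end{equation}
Here $\cS\subseteq\R^n$ is closed, $f:\R^m\to\R$ and $F:\R^n\to\R^q$ are smooth, and $M$ has full column rank. The functions $h$ and $g$ are convex, and both may be nonsmooth. Our main results concern almost every member of a family of such problems. Two families serve as models.

\begin{example}[Linear perturbations]\label{ex:tilt}
Add $\ip{\omega}{x}$ to the objective, where $\omega\in\R^n$. The new problem still has the form \eqref{eq:prob}: append the constraint $\ip{\omega}{x}=u_{m+1}$ and add $u_{m+1}$ to $f$.
\end{example}

\begin{example}[Sparse signal recovery]\label{ex:ls}
Take $F(x)=Ax-b$, $M=I$ and $f=\frac12\|\cdot\|^2$. Let $h$ be a positive multiple of $\|\cdot\|_1$, let $g=\|\cdot\|_2$, and let $\cS$ be a box that does not contain the origin. The parameter is the measurement data $\omega=(A,b)$.
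\end{example}

\subsection{Related work}

Liu et al.\ \cite{source} introduced the Bregman proximal linearized ADMM (BPLADMM) for \eqref{eq:prob}. It combines the min--max treatment of the ratio from \cite{zhou} with a linearization of the constraint like that in \cite{bourkhissi}. Their main results \cite[Theorems 3.14 and 3.18]{source} assume bounded iterates, together with either the KL property of a Lyapunov function $P$ or a H\"olderian value proximity error bound (HVP-EB). They give convergence to a lifted critical point. The rate depends on the exponent in the assumed inequality, and it is sublinear when that exponent exceeds $1/2$.

Directional stationarity, a stronger property, has been obtained by adding work to each iteration. Pang et al.\ \cite{pang}, for difference-of-convex programs, and Bo\c{t} et al.\ \cite{botdaoli}, for fractional programs, examine the nearly active pieces of a finite maximum; see \cite{lethi,hybrid} for recent developments. Feng and Yuan \cite{feng} and Niu \cite{niu} reduce this cost by randomization, again for finite maxima. Greenstein and Hallak \cite{greenstein} add a random exploration step. These methods need no genericity assumption.

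A second line of work concerns active manifolds. Hare and Lewis \cite{hare} proved finite identification under partial smoothness, and Lewis and Tian \cite{lewistian} related the KL property to its restriction to such a manifold. Drusvyatskiy et al.\ \cite{dil} showed that active manifolds are generic in semialgebraic optimization. Saddle points are then avoided by proximal methods on weakly convex functions \cite{dd}, and by perturbed subgradient methods on regular functions \cite{ddj}. Second-order guarantees for a Bregman ADMM appear in \cite{lizhuli}. We borrow the general plan of this literature: stratify, identify a manifold, and apply Sard's theorem.

\subsection{Motivation}

The existing identification theory does not apply to BPLADMM. When $g$ is nonsmooth, the objective need not be weakly convex or regular. Moreover, the method matches a subgradient of $h$ at $x_{k+1}$ with a subgradient of $g$ at $x_k$, so it does not produce small subgradients of the objective.

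Perturbing the data does not by itself improve the conclusions of \cite{source} either. The KL exponent of $P$ can stay arbitrarily close to one on an open set of data (Example~\ref{ex:kl}). The limit can fail to be critical for open sets of data and starting points $x_0$ (Example~\ref{ex:stuck}).

\subsection{Contributions}

Suppose that $\cS,h,g$ are definable, for instance semialgebraic, and that $f,F$ are $C^2$. For almost all data in families such as Examples~\ref{ex:tilt} and \ref{ex:ls}, we prove the following.
\begin{enumerate}
\item BPLADMM converges linearly for every admissible choice of subgradients and kernels. The KL and HVP-EB hypotheses are not needed (Theorem~\ref{th:generic}).
\item If the subgradients of $g$ are selected in a dense set of directions, the limit is Fr\'echet critical. The denominator need not be a finite maximum (Theorem~\ref{th:generic}).
\item If $\cS$ is convex and the kernels contain a random rank-one term, the limit is almost surely a local minimizer with quadratic growth (Theorem~\ref{th:min}).
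\end{enumerate}
The choices in (ii) and (iii) are among those that \cite{source} leaves to the user. The main new tool is an identification principle for a pair of subdifferentials (Lemma~\ref{lem:ident}). As an auxiliary step, we derive boundedness of the primal and dual iterates from level-boundedness of the objective, as in \cite{wyz,botnguyen} for linear constraints.

The exceptional null set of data cannot be removed (Example~\ref{ex:slow}). There the theorems of \cite{source} remain relevant.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and proves three geometric lemmas. Section~\ref{sec:main} contains the convergence analysis. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\widehat\partial$ and $\partial$ for the Fr\'echet and limiting subdifferentials, and $\delta_\cS$ for the indicator function of $\cS$. The face of a set $K\subseteq\R^n$ exposed by $d$ is $K[d]:=\argmax_{a\in K}\ip{a}{d}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

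The next assumption holds throughout. It is \cite[Assumption 3.2]{source} without the regularity of $\cS$.

\begin{assumption}\label{ass:data}
The set $\cS$ is nonempty and closed. The maps $\nabla f$ and $\nabla F$ are Lipschitz, the first with constant $L_{\nabla f}$. The functions $h$ and $g$ are proper, lower semicontinuous and convex. They are Lipschitz on an open neighborhood of $\cS$ with constants $L_h$ and $L_g$, and $h\ge0$, $g>0$ on $\cS$. The matrix $M$ has full column rank, and $F(\cS)\subseteq\Image M$.
\end{assumption}

Let $M^\dagger=(M^\top M)^{-1}M^\top$ and $\bar f=f\circ M^\dagger$. Then $\nabla\bar f$ is Lipschitz with constant $L:=L_{\nabla f}/\sigma_{\min}(M^\top M)$. Problem \eqref{eq:prob} amounts to minimizing
\[
\Phi:=\ell+\frac hg+\delta_\cS,\qquad \ell:=\bar f\circ F .
\]
To $x\in\cS$ we attach the primal--dual point $z(x):=(x,M^\dagger F(x),\nabla\bar f(F(x)))$ and, for $\beta\ge0$, the sets
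\begin{align*}
\cA_\beta(x)&:=\Bigl\{a:\ h(x')\ge h(x)+\ip{a}{x'-x}-\tfrac\beta2\|x'-x\|^2\ \text{ for all }x'\in\cS\Bigr\},\\
\cB(x)&:=\frac{h(x)}{g(x)}\,\partial g(x)-g(x)\nabla\ell(x).
\end{align*}
Both maps have convex values and closed graphs over $\cS$, and $\cB(x)$ is compact. We have $\cA_\beta(x)\subseteq\partial h(x)+\partial\delta_\cS(x)$, with equality for every $\beta$ when $\cS$ is convex. Adding two defining inequalities gives
\begin{equation}\label{eq:hypo}
\ip{a-a'}{x-x'}\ge-\beta\|x-x'\|^2\qquad\text{for }a\in\cA_\beta(x),\ a'\in\cA_\beta(x').
\end{equation}

\begin{definition}
A point $x\in\cS$ is \emph{lifted critical} if $\cB(x)$ meets $\partial h(x)+\partial\delta_\cS(x)$. It is \emph{critical} if $0\in\partial\Phi(x)$, and \emph{Fr\'echet critical} if $0\in\widehat\partial\Phi(x)$.
\end{definition}

The first two notions are those of \cite[Definition 2.3]{source}, applied to $z(x)$. For convex $\cS$, the third is directional stationarity.

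A \emph{manifold} means an embedded $C^2$ submanifold $\cM$ of a Euclidean space, possibly of dimension zero. We write $T_x$ and $N_x$ for its tangent and normal spaces, $\Pi_x$ for the orthogonal projector onto $T_x$, and $\nabla_\cM$ for the gradient along $\cM$. A set-valued map $K$ is \emph{inner semicontinuous} at $x$ along $\cM$ if, for every $a\in K(x)$, we have $\dist(a,K(x'))\to0$ as $x'\to x$ in $\cM$.

\begin{lemma}\label{lem:proj}
Let $\cM\subseteq\cS$ be a manifold on which $h$ and $g$ are $C^2$, and let $x\in\cM$. For $a\in\cA_\beta(x)$, $y\in\partial g(x)$ and $b\in\cB(x)$,
\[
\Pi_xa=\nabla_\cM h(x),\qquad \Pi_xy=\nabla_\cM g(x),\qquad \Pi_x(a-b)=g(x)\nabla_\cM\Phi(x).
\]
\end{lemma}

\begin{proof}
The point $x$ minimizes both $h-\ip a\cdot+\frac\beta2\|\cdot-x\|^2$ and $g-\ip y\cdot$ on $\cM$. This gives the first two identities. The third follows from the quotient rule.
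\end{proof}

\emph{Definable} refers to a fixed o-minimal structure on the real field. We use these standard facts \cite{vdd,vddm}.
\begin{enumerate}[label=(O\arabic*)]
\item A set described by a first-order formula in definable sets is definable. A definable map with nonempty set values has a definable selection.
\item Given finitely many definable functions on a definable set, the set splits into finitely many definable manifolds on which these functions are $C^2$.
\item A definable subset of a definable manifold has lower dimension if and only if it has empty relative interior. In that case it is nowhere dense.
\item If a definable set projects into a definable set of dimension $i$, with fibers of dimension at most $j$, then its dimension is at most $i+j$.
\end{enumerate}

The next lemma is a form of the generic continuity theorem of Daniilidis and Pang \cite{dp}.

\begin{lemma}\label{lem:strat}
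Let $\cS,h,g$ be definable and $\beta\ge0$. Then $\cS$ splits into finitely many definable manifolds, along each of which $h,g$ are $C^2$ and $\cA_\beta,\partial g$ are inner semicontinuous.
\end{lemma}

\begin{proof}
We prove this for every definable $X\subseteq\cS$, by induction on $\dim X$. By (O2) we may assume that $X$ is a manifold. Let $K$ be $\cA_\beta$ or $\partial g$. For $a\in\mathbb Q^n$, the definable function $x\mapsto\min\{1,\dist(a,K(x))\}$ is continuous on a dense open subset of $X$. Wherever all these functions are continuous, $K$ is inner semicontinuous along $X$.

Hence the definable set $X'$ where one of the two maps fails to be inner semicontinuous is meager in $X$. By Baire's theorem and (O3), $\dim X'<\dim X$. Apply (O2) to $h,g$ on $X\setminus X'$, and the induction hypothesis to $X'$.
\end{proof}

\begin{lemma}\label{lem:faces}
Let $K_1,K_2\subseteq\R^n$ be definable, and let $K_1-K_2$ lie in a translate of a subspace $N$. Then
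\[
D:=\bigcup_{\nu\in N\setminus\{0\}}\bigl(K_1[\nu]-K_2[\nu]\bigr)
\]
is empty or has dimension less than $\dim N$.
\end{lemma}

\begin{proof}
Otherwise $D$ contains a nonempty relatively open subset of the translate. On this subset, select definably $\nu(p)\in N\setminus\{0\}$ and $a_i(p)\in K_i[\nu(p)]$ with $a_1(p)-a_2(p)=p$. By (O2), $a_1$ and $a_2$ are differentiable at some $p_0$. Put $\nu=\nu(p_0)$. Both functions $t\mapsto\ip{a_i(p_0+t\nu)}{\nu}$ are maximal at $t=0$, so their derivatives vanish there. Yet their difference has derivative $\|\nu\|^2>0$.
\end{proof}

\section{BPLADMM and convergence analysis}\label{sec:main}

\subsection{The algorithm}

Fix $r\in(0,2)$ and
\begin{equation}\label{eq:rho}
\rho>\frac{2L}{2-r}.
\end{equation}
This is implied by the condition $\rho>\frac L2\bigl(1+\sqrt{1+16r/\min\{r,2-r\}^2}\bigr)$ used in \cite{source}. The kernels $\phi_k$ are $\tau$-strongly convex with $L_{\nabla\phi}$-Lipschitz gradients, and $D_{\phi_k}$ denotes the Bregman distance. Write $z_k=(x_k,u_k,\lambda_k)$, $c_k=1/g(x_k)$ and $e_k=F(x_k)-Mu_k$.

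\medskip
\noindent\textbf{BPLADMM} \cite{source}. Start from $x_0\in\cS$, $u_0\in\R^m$ and $\lambda_0\in\Image M$. For $k=0,1,\dots$:
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Select $y_k\in\partial g(x_k)$, and let $x_{k+1}$ minimize $c_kh+\Theta_k$ over $\cS$, where
\begin{align*}
\Theta_k(x):={}&\ip{\nabla F(x_k)^\top(\lambda_k+\rho e_k)-c_k^2h(x_k)y_k}{x-x_k}\\
&+\tfrac\rho2\|\nabla F(x_k)(x-x_k)\|^2+D_{\phi_k}(x,x_k).
\end{align*}
\item Set $u_{k+1}=\argmin_u\{f(u)-\ip{\lambda_k}{Mu}+\frac\rho2\|F(x_{k+1})-Mu\|^2\}$.
\item Set $\lambda_{k+1}=\lambda_k+r\rho e_{k+1}$.
\end{enumerate}

A sequence generated in this way is a \emph{run}. We call a run \emph{sweeping} if $y_k\in\partial g(x_k)[d_k]$ for a sequence $\{d_k\}$ that has every unit vector as a cluster point. This rule only breaks ties, and has no effect where $g$ is differentiable.

The Lyapunov function of \cite{source} is, for a constant $C_2\ge0$,
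\begin{align*}
P(x,u,\lambda,c,y,\lambda')={}&f(u)+\delta_\cS(x)+2ch(x)+c^2h(x)\bigl(g^*(y)-\ip xy\bigr)\\
&+\ip{\lambda}{F(x)-Mu}+\tfrac\rho2\|F(x)-Mu\|^2+2C_2\|M^\top(\lambda-\lambda')\|^2,
\end{align*}
where $g^*$ is the conjugate of $g$. Its values along a run are $P_k=P(z_k,c_k,y_{k-1},\lambda_{k-1})$.

\subsection{Preliminary convergence results}

Put $\Delta_k=x_{k+1}-x_k$ and $s_k=\|z_k-z_{k-1}\|$. We measure the error in the multiplier by
\[
w_k:=\lambda_{k-1}-\nabla\bar f(F(x_k)),\qquad v_k:=\lambda_k+\rho e_k-\nabla\bar f(F(x_k)).
\]
We also set
\[
\kappa:=1+\frac{(1+r)\rho}{\rho-L},\qquad \chi:=\Bigl(1-\frac{r\rho((2-r)\rho-2L)}{(\rho+L)^2}\Bigr)^{1/2}\in[0,1).
\]

\begin{lemma}\label{lem:dual}
For $k\ge1$,
\begin{equation}\label{eq:dual}
\begin{gathered}
w_k=\nabla\bar f(F(x_k)-e_k)-\nabla\bar f(F(x_k))-\rho e_k,\qquad v_k=w_k+(1+r)\rho e_k,\\
w_{k+1}=w_k+r\rho e_k-\nabla\bar f(F(x_{k+1}))+\nabla\bar f(F(x_k)).
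\end{gathered}
\end{equation}
Moreover, $(\rho-L)\|e_k\|\le\|w_k\|\le(\rho+L)\|e_k\|$, $\|v_k\|\le\kappa\|w_k\|$, and
\begin{equation}\label{eq:contr}
\|w_{k+1}\|\le\chi\|w_k\|+L\|F(x_{k+1})-F(x_k)\|.
\end{equation}
\end{lemma}

\begin{proof}
All $\lambda_k$ and $e_k$ lie in $\Image M$. Multiplying the optimality condition of Step 2 by $(M^\dagger)^\top$ therefore gives $\nabla\bar f(Mu_k)=\lambda_{k-1}+\rho e_k$. With Step 3, this proves \eqref{eq:dual} and the bounds on $\|w_k\|$ and $\|v_k\|$. Since $-\ip{w_k}{e_k}\ge(\rho-L)\|e_k\|^2$,
\[
\|w_k+r\rho e_k\|^2\le\|w_k\|^2-r\rho\bigl((2-r)\rho-2L\bigr)\|e_k\|^2\le\chi^2\|w_k\|^2 .
\]
This yields \eqref{eq:contr}.
\end{proof}

Note that $\lambda_{k+1}-\lambda_k=r\rho e_{k+1}$ and $M(u_{k+1}-u_k)=F(x_{k+1})-F(x_k)-e_{k+1}+e_k$. Hence, along a bounded run,
\begin{equation}\label{eq:s}
c\,s_{k+1}\le\|\Delta_k\|+\|e_k\|+\|e_{k+1}\|\le Cs_{k+1}.
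\end{equation}

\begin{definition}
Let $\Gamma_k:=g(x_k)-g(x_{k-1})-\ip{y_{k-1}}{\Delta_{k-1}}\ge0$. A \emph{descent run} is a bounded run for which there are numbers $V_k$ and $\mu,C>0$ with
\begin{equation}\label{eq:descent}
V_{k-1}-V_k\ge\mu s_k^2,\qquad |V_k-\Phi(x_k)|\le C(s_k^2+\Gamma_k)\qquad(k\ge2).
\end{equation}
\end{definition}

\begin{remark}\label{rem:source}
Every run covered by the main theorems of \cite{source} is a descent run with $V_k=P_k$. Boundedness is assumed there, and the first inequality in \eqref{eq:descent} is \cite[Lemma 3.9]{source}. For the second, the Fenchel equality gives
\[
P_k=f(u_k)+\ip{\lambda_k}{e_k}+c_kh(x_k)+c_k^2h(x_k)\Gamma_k+O(s_k^2).
\]
Since $\lambda_k=\nabla\bar f(Mu_k)+(r-1)\rho e_k$, the first two terms sum to $\ell(x_k)+O(s_k^2)$.
\end{remark}

The next lemma produces descent runs with no assumption on the iterates. It does not rely on \cite{source}.

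\begin{lemma}\label{lem:bounded}
Let $\Phi$ be level-bounded and fix $z_0$. There are constants $\bar\tau$ and $M_F$ such that, for $\tau\ge\bar\tau$, every run from $z_0$ is a descent run. Moreover, with $\gamma:=\kappa LM_F^2/(1-\chi)$, we have for $k\ge1$ that $\|\nabla F(x_k)\|\le M_F$ and
\begin{equation}\label{eq:phi}
\Phi(x_{k+1})\le\Phi(x_k)-\ip{v_k}{\nabla F(x_k)\Delta_k}-(\gamma+1)\|\Delta_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau\ge1$ and $V_k:=\Phi(x_k)+\|w_k\|^2$. Comparing $x_{k+1}$ with $x_k$ in Step 1 gives
\begin{equation}\label{eq:compare}
c_kh(x_{k+1})-c_k^2h(x_k)\ip{y_k}{\Delta_k}+\ip{\lambda_k+\rho e_k}{\nabla F(x_k)\Delta_k}+\tfrac\tau2\|\Delta_k\|^2\le c_kh(x_k).
\end{equation}
In particular,
\begin{equation}\label{eq:step}
\|\Delta_k\|\le2\bigl(c_kL_h+c_k^2h(x_k)L_g+\|\nabla F(x_k)\|\,\|\lambda_k+\rho e_k\|\bigr).
\end{equation}
Thus $V_1\le\bar V$ for some $\bar V$ independent of $\tau$ and of the run.

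Suppose that $V_k\le\bar V$ for some $k\ge1$. Then $x_k$ lies in the compact set $\{\Phi\le\bar V\}$, and $\|w_k\|^2\le\bar V-\inf\Phi$. Lemma~\ref{lem:dual} now bounds $e_k$, $u_k$ and $\lambda_k$. By \eqref{eq:step}, $x_k$ and $x_{k+1}$ lie in a closed ball that does not depend on $k$, $\tau$ or the run. Let $M_F$ bound $\|\nabla F\|$ on this ball. The constants $C'$ and $C''$ below are also independent of $k$, $\tau$ and the run.

The ratio $h/g$ is nonnegative and Lipschitz on compact subsets of $\cS$. By convexity of $g$,
\begin{align*}
\frac{h(x_{k+1})}{g(x_{k+1})}&=c_kh(x_{k+1})-c_k\frac{h(x_{k+1})}{g(x_{k+1})}\bigl(g(x_{k+1})-g(x_k)\bigr)\\
&\le c_kh(x_{k+1})-c_k^2h(x_k)\ip{y_k}{\Delta_k}+C\|\Delta_k\|^2 .
\end{align*}
Adding \eqref{eq:compare} and the quadratic upper bound for $\ell$ on the ball gives
\[
\Phi(x_{k+1})\le\Phi(x_k)-\ip{v_k}{\nabla F(x_k)\Delta_k}-(\tfrac\tau2-C')\|\Delta_k\|^2 .
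\]
By \eqref{eq:contr}, $\|w_{k+1}\|^2\le\chi\|w_k\|^2+L^2M_F^2\|\Delta_k\|^2/(1-\chi)$. Using $\|v_k\|\le\kappa\|w_k\|$ and Young's inequality, we obtain
\[
V_{k+1}\le V_k-\tfrac{1-\chi}2\|w_k\|^2-(\tfrac\tau2-C'')\|\Delta_k\|^2,\qquad C''\ge C'.
\]
Take $\bar\tau=2(C''+\gamma+1)$. Then $V_{k+1}\le\bar V$, and induction gives boundedness and \eqref{eq:phi}. Finally, Lemma~\ref{lem:dual} and \eqref{eq:s} give $s_{k+1}\le C(\|\Delta_k\|+\|w_k\|)$ and $\|w_k\|\le Cs_k$. These imply \eqref{eq:descent}.
\end{proof}

\begin{lemma}\label{lem:opt}
Along a descent run, $s_k\to0$. Put $b_k:=c_kh(x_k)y_k-g(x_k)\nabla\ell(x_k)\in\cB(x_k)$. There are an integer $\beta$ and vectors $a_{k+1}\in\cA_\beta(x_{k+1})$ such that
\begin{equation}\label{eq:ab}
\|a_{k+1}-b_k\|\le Cs_{k+1}\qquad(k\ge1).
\end{equation}
For every cluster point $\bar x$ of $\{x_k\}$, we have $\cA_\beta(\bar x)\cap\cB(\bar x)\ne\emptyset$ and $V_k\downarrow\Phi(\bar x)$.
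\end{lemma}

\begin{proof}
By \eqref{eq:descent}, $V_k$ is bounded and nonincreasing, so $s_k\to0$. Then $\Gamma_k\le2L_gs_k\to0$. Since $\Phi$ is continuous on $\cS$, $V_k\downarrow\Phi(\bar x)$.

Choose an integer $\beta\ge\sup_kg(x_k)(L_{\nabla\phi}+\rho\|\nabla F(x_k)\|^2)$. The point $x_{k+1}$ minimizes $h+g(x_k)\Theta_k$ over $\cS$, and the second term has a $\beta$-Lipschitz gradient. Hence $a_{k+1}:=-g(x_k)\nabla\Theta_k(x_{k+1})$ lies in $\cA_\beta(x_{k+1})$. Also,
\[
-g(x_k)\nabla\Theta_k(x_k)=b_k-g(x_k)\nabla F(x_k)^\top v_k,\qquad \|v_k\|\le C\|e_k\|\le Cs_{k+1}.
\]
This proves \eqref{eq:ab}. The remaining claim follows because the graphs of $\cA_\beta$ and $\cB$ are closed.
\end{proof}

\subsection{Convergence under a transversality condition}

\begin{definition}\label{def:trans}
A point $\bar x$ with $\cA_\beta(\bar x)\cap\cB(\bar x)\ne\emptyset$ is \emph{$\beta$-transversal} along a manifold $\cM\subseteq\cS$ containing $\bar x$ if:
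\begin{enumerate}[label=(T\arabic*)]
\item $h$ and $g$ are $C^2$ on $\cM$;
\item $\cA_\beta$ and $\partial g$ are inner semicontinuous at $\bar x$ along $\cM$;
\item $\cA_\beta(\bar x)[\nu]\cap\cB(\bar x)[\nu]=\emptyset$ for every nonzero $\nu\in N_{\bar x}$.
\end{enumerate}
By Lemma~\ref{lem:proj}, $\nabla_\cM\Phi(\bar x)=0$, so $\Phi|_\cM$ has a Hessian $\Sigma$ on $T_{\bar x}$. We call $\bar x$ \emph{$\beta$-nondegenerate} if, in addition, $\Sigma$ is nonsingular.
\end{definition}

Condition (T3) says that the two sets have no common outer normal in $N_{\bar x}$ at a common point. If $g$ is differentiable at $\bar x$, it reduces to the strict complementarity condition of partial smoothness \cite{hare}. In general the boundaries of the two sets may cross, and $\{y_k\}$ need not converge. The next proof handles this by using two consecutive iterations.

\begin{lemma}[Identification]\label{lem:ident}
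Consider a descent run, with $\beta$ as in Lemma~\ref{lem:opt}. Let $\bar x$ be $\beta$-transversal along $\cM$. There is a neighborhood $U$ of $\bar x$ such that, for all large $k$, $x_k\in U$ implies $x_k\in\cM$.
\end{lemma}

\begin{proof}
Otherwise $x_k\to\bar x$ and $x_k\notin\cM$ along a subsequence. All limits below are taken along it, after further extraction. Since $s_k\to0$, also $x_{k\pm1}\to\bar x$. Let $\pi_k$ be a nearest point of $\cM$ to $x_k$. Then $\pi_k\to\bar x$, and we may assume that
\[
\frac{x_k-\pi_k}{\|x_k-\pi_k\|}\to\nu\in N_{\bar x},\qquad y_k\to y,\qquad b_{k-1}\to a,\qquad b_k\to b .
\]
By \eqref{eq:ab}, $a_k\to a$ and $a_{k+1}\to b$. Thus both $a$ and $b$ lie in $\cA_\beta(\bar x)\cap\cB(\bar x)$.

Let $a'\in\cA_\beta(\bar x)$. By (T2) there are $a'_k\in\cA_\beta(\pi_k)$ with $a_k'\to a'$. Apply \eqref{eq:hypo} at $x_k$ and $\pi_k$, divide by $\|x_k-\pi_k\|$, and pass to the limit. This gives $\ip{a-a'}\nu\ge0$, so $a\in\cA_\beta(\bar x)[\nu]$.

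The same argument for the monotone map $\partial g$ gives $y\in\partial g(\bar x)[\nu]$. Since $h/g\ge0$, it follows that $b\in\cB(\bar x)[\nu]$.

Taking $a'=b$ shows that $\ip a\nu\ge\ip b\nu$. As $a\in\cB(\bar x)$, we conclude that $a\in\cB(\bar x)[\nu]$. This contradicts (T3).
\end{proof}

\begin{theorem}\label{th:trans}
Consider a descent run, with $\beta$ as in Lemma~\ref{lem:opt}. Suppose that a cluster point $\bar x$ of $\{x_k\}$ is $\beta$-transversal along $\cM$, and that for some $\theta\in[1/2,1)$,
\begin{equation}\label{eq:loj}
|\Phi(x)-\Phi(\bar x)|^\theta\le C\|\nabla_\cM\Phi(x)\|\qquad\text{for $x\in\cM$ near $\bar x$.}
\end{equation}
Then the following hold.
\begin{enumerate}
\item We have $x_k\in\cM$ for all large $k$, $\sum_ks_k<\infty$, and $z_k\to z(\bar x)$.
\item If $\theta=1/2$, then $V_k\to\Phi(\bar x)$ Q-linearly and $z_k\to z(\bar x)$ R-linearly. If $\theta>1/2$, then $\|z_k-z(\bar x)\|=O(k^{-(1-\theta)/(2\theta-1)})$.
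\item If the run is sweeping, then $\bar x$ is Fr\'echet critical. If also $\Sigma$ is positive definite, then $\Phi(x)\ge\Phi(\bar x)+c\|x-\bar x\|^2$ near $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\varepsilon_k=V_k-\Phi(\bar x)\ge0$. By Lemma~\ref{lem:ident} and $s_k\to0$, there is a small $\eta>0$ with the following property: if $k$ is large and $\|x_{k-1}-\bar x\|<\eta$, then $x_{k-1},x_k\in\cM$. Consider such a $k$.

By Lemma~\ref{lem:proj}, $\Pi_xb$ has the same value for all $b\in\cB(x)$. This value and $\Pi_x$ are locally Lipschitz in $x\in\cM$. Therefore $\Pi_{x_k}(b_k-b_{k-1})=O(s_k)$, and \eqref{eq:ab} gives
\[
g(x_k)\nabla_\cM\Phi(x_k)=\Pi_{x_k}(a_k-b_k)=O(s_k).
\]
Next, let $\tilde g$ be a local $C^2$ extension of $g|_\cM$. Then
\[
\Gamma_k=\ip{\nabla\tilde g(x_{k-1})-y_{k-1}}{\Delta_{k-1}}+O(s_k^2).
\]
The first vector in this product is bounded and lies in $N_{x_{k-1}}$, while the normal component of $\Delta_{k-1}$ is $O(s_k^2)$. Thus $\Gamma_k=O(s_k^2)$. Now \eqref{eq:descent}, \eqref{eq:loj} and $\theta\ge1/2$ give
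\begin{equation}\label{eq:hvp}
\varepsilon_k^\theta\le Cs_k .
\end{equation}

The rest of (i) and (ii) is the classical argument of \cite{ab}. We claim that
\begin{equation}\label{eq:length}
s_k\le C\bigl(\varepsilon_{k-1}^{1-\theta}-\varepsilon_k^{1-\theta}\bigr).
\end{equation}
If $\varepsilon_k>\varepsilon_{k-1}/2$, then \eqref{eq:descent} and \eqref{eq:hvp} give $s_k\le C\varepsilon_{k-1}^{-\theta}(\varepsilon_{k-1}-\varepsilon_k)$, and concavity applies. Otherwise use $s_k\le(\varepsilon_{k-1}/\mu)^{1/2}\le C\varepsilon_{k-1}^{1-\theta}$.

Choose a large $k$ with $\|x_k-\bar x\|+C\varepsilon_k^{1-\theta}<\eta$, where $C$ is the constant in \eqref{eq:length}. By induction, all later $x_j$ stay within $\eta$ of $\bar x$, and $\sum_js_j<\infty$. Hence $x_k\to\bar x$. Since $e_k,w_k\to0$, we get $z_k\to z(\bar x)$.

(ii) For large $k$, \eqref{eq:descent}, \eqref{eq:hvp} and \eqref{eq:length} give
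\[
\varepsilon_{k-1}-\varepsilon_k\ge c\,\varepsilon_k^{2\theta},\qquad\|z_k-z(\bar x)\|\le C\varepsilon_k^{1-\theta}.
\]
This settles the case $\theta=1/2$. For $\theta>1/2$, the two cases above show that $\varepsilon_k^{1-2\theta}-\varepsilon_{k-1}^{1-2\theta}\ge c$ as long as $\varepsilon_k>0$. Thus $\varepsilon_k=O(k^{-1/(2\theta-1)})$.

(iii) Fix a unit vector $d$, and take a subsequence with $d_k\to d$ and $y_k\to y$. By (i) and (T2), $y\in\partial g(\bar x)[d]$. The corresponding limit of $b_k$ lies in $\cB(\bar x)[d]$, and by \eqref{eq:ab} it also lies in $\cA_\beta(\bar x)$. Comparing support functions gives $\cB(\bar x)\subseteq\cA_\beta(\bar x)$.

Let $\pi(x)$ be a nearest point of $\cM$ to $x$. We claim that
\begin{equation}\label{eq:sharp}
\Phi(x)\ge\Phi(\pi(x))+c\|x-\pi(x)\|\qquad\text{for $x$ near $\bar x$.}
\end{equation}
Take any $x^j\to\bar x$ in $\cS\setminus\cM$. Put $\pi^j=\pi(x^j)$ and $t_j=\|x^j-\pi^j\|$, and choose $y^j\in\partial g(x^j)$. Pass to a subsequence with $(x^j-\pi^j)/t_j\to\nu\in N_{\bar x}$ and $y^j\to y\in\partial g(\bar x)$. Let $b\in\cB(\bar x)$ correspond to $y$.

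The inclusion $\cB(\bar x)\subseteq\cA_\beta(\bar x)$ and (T3) provide $a\in\cA_\beta(\bar x)$ with $\ip a\nu>\max_{\cB(\bar x)}\ip\cdot\nu$. Choose $a^j\in\cA_\beta(\pi^j)$ with $a^j\to a$. The subgradient inequalities for $a^j$ and $y^j$ give
\begin{align*}
g(x^j)\bigl(\Phi(x^j)-\Phi(\pi^j)\bigr)
&=h(x^j)-h(\pi^j)-\frac{h(\pi^j)}{g(\pi^j)}\bigl(g(x^j)-g(\pi^j)\bigr)+g(x^j)\bigl(\ell(x^j)-\ell(\pi^j)\bigr)\\
&\ge t_j\bigl(\ip{a-b}\nu+o(1)\bigr).
\end{align*}
Since $\ip{a-b}\nu>0$, no sequence can violate \eqref{eq:sharp} with constants tending to zero. Both assertions of (iii) now follow from \eqref{eq:sharp} and the second-order expansion of $\Phi|_\cM$ at $\bar x$.
\end{proof}

\subsection{Convergence for generic data}

\begin{assumption}\label{ass:family}
The data $\cS,h,g$ are definable. The pair $(f,F)=(f_\omega,F_\omega)$ depends on a parameter $\omega$ in an open subset of $\R^l$. It is $C^2$ jointly in the variables and the parameter, and it satisfies Assumption~\ref{ass:data} for each $\omega$. For almost every $\omega$, the matrix $D_\omega\nabla\ell_\omega(x)$ has rank $n$ at every lifted critical point $x$.
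\end{assumption}

The functions $f$ and $F$ need not be definable. In Example~\ref{ex:tilt} the rank condition holds because the matrix is the identity.

The condition also holds in Example~\ref{ex:ls} when $q\ge2$. There $\nabla\ell(x)=A^\top(Ax-b)$, and its derivative along the variation $(\dot A,\dot Ax)$ of $(A,b)$ is $\dot A^\top(Ax-b)$. So the rank is $n$ unless $Ax=b$. At a lifted critical point with $Ax=b$, every coordinate that is neither zero nor at a bound has modulus $\|x\|_2^2/\|x\|_1$. Such points lie on finitely many lines that do not depend on $(A,b)$. For almost every $(A,b)$, these lines contain no solution of $Ax=b$.

\begin{lemma}\label{lem:generic}
Under Assumption~\ref{ass:family}, the following holds for almost every $\omega$ and every integer $\beta\ge0$. The points $x$ with $\cA_\beta(x)\cap\cB(x)\neq\emptyset$ are all $\beta$-nondegenerate, and there are at most countably many of them.
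\end{lemma}

\begin{proof}
It suffices to treat one $\beta$ and one manifold $\cM$ from Lemma~\ref{lem:strat}. Then (T1) and (T2) hold. The points in question are lifted critical, so we may work in the open set $\mathcal O$ of pairs $(x,\omega)$ where $D_\omega\nabla\ell_\omega(x)$ has rank $n$.

For $x\in\cM$, let $D(x)$ be the set of Lemma~\ref{lem:faces} for
\[
K_1=\cA_\beta(x),\qquad K_2=\frac{h(x)}{g(x)}\partial g(x),\qquad N=N_x .
\]
That lemma applies by Lemma~\ref{lem:proj}. By (O4), the definable set
\[
\mathcal E:=\{(x,p)\in\cM\times\R^n:\ -g(x)p\in D(x)\}
\]
has dimension at most $n-1$. Condition (T3) fails at $x$ exactly when $(x,\nabla\ell_\omega(x))\in\mathcal E$. The map $(x,\omega)\mapsto(x,\nabla\ell_\omega(x))$ is a $C^1$ submersion from $\mathcal O$ to $\R^{2n}$. Hence the preimage of $\mathcal E$ is a finite union of $C^1$ submanifolds of dimension at most $l-1$. Its projection to the parameter space is a null set.

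If $\dim\cM=0$, there is no Hessian to consider. Otherwise cover $\cM$ by countably many $C^2$ parametrizations $\psi$, and put $\Xi(\xi,\omega)=\nabla(\Phi_\omega\circ\psi)(\xi)$. This map is $C^1$, and $D_\omega\Xi$ is onto over $\mathcal O$. So its zero set there is a $C^1$ submanifold of dimension $l$. By Sard's theorem, almost every $\omega$ is a regular value of the projection of this zero set to $\R^l$. For such $\omega$, the Hessian $D_\xi\Xi$ is nonsingular at each of the zeros. These zeros are then isolated, hence countable.
\end{proof}

\begin{theorem}\label{th:generic}
Under Assumption~\ref{ass:family}, the following holds for almost every $\omega$. Every descent run converges R-linearly to $z(\bar x)$ for some lifted critical point $\bar x$, and $V_k\to\Phi(\bar x)$ Q-linearly. After finitely many steps, $x_k$ stays in a manifold on which $h$ and $g$ are $C^2$. If the run is sweeping, then $\bar x$ is Fr\'echet critical.
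\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:opt} and \ref{lem:generic}, any cluster point $\bar x$ is $\beta$-nondegenerate. Near $\bar x$ on $\cM$ we then have $|\Phi(x)-\Phi(\bar x)|\le C\|x-\bar x\|^2$ and $\|\nabla_\cM\Phi(x)\|\ge c\|x-\bar x\|$. So \eqref{eq:loj} holds with $\theta=1/2$, and Theorem~\ref{th:trans} applies.
\end{proof}

The null set does not depend on the starting point, the parameters, the kernels or the subgradients. By Remark~\ref{rem:source}, the theorem covers every run admitted in \cite{source}. For those runs, \eqref{eq:hvp} shows that the HVP-EB condition holds automatically, with exponent $1/2$.

\subsection{Convergence to local minimizers}

In this subsection $\cS$ is convex, so $\cA_\beta$ does not depend on $\beta$ and we omit $\beta$ from the terminology. We use the choices
\begin{equation}\label{eq:random}
\phi_k(x)=\tfrac\tau2\|x\|^2+\tfrac12\ip{\zeta_k}{x}^2,\qquad y_k\in\partial g(x_k)[d_k].
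\end{equation}
Here $\zeta_k$ is uniform on the unit ball, $d_k$ is uniform on the unit sphere, and all these vectors are independent. The subgradient $y_k$ is a Borel function of $(x_k,d_k)$.

Arguments that exclude unstable limits by conditioning on the past are classical in stochastic approximation \cite{pemantle}. Here there is no additive noise, and the multiplier error may be much larger than $\|x_k-\bar x\|$. We therefore compare different continuations of the same run.

\begin{lemma}\label{lem:saddle}
Let $f,F$ be $C^2$, let $\Phi$ be level-bounded, and let $\tau\ge\bar\tau$. Let $\bar x\ne x_0$ be a nondegenerate point at which $\Sigma$ has a negative eigenvalue. Under \eqref{eq:random}, the event $x_k\to\bar x$ has probability zero.
\end{lemma}

\begin{proof}
Write $T=T_{\bar x}\ne\{0\}$, $\Pi=\Pi_{\bar x}$ and $H=\nabla^2\bar f(F(\bar x))$. Let $J:T\to\R^q$ be the restriction of $\nabla F(\bar x)$. Near $\bar x$, use the coordinate $\xi=\Pi(x-\bar x)$ on $\cM$, with inverse $\psi$.

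An \emph{$\eta$-tail} is a run with at least one initial term removed, reindexed from $j=0$, that converges to $z(\bar x)$ and satisfies $x_j\in\cM$ and $\|z_j-z(\bar x)\|\le\eta$ for all $j$. Tails converge linearly by Theorem~\ref{th:trans}. We write $|\cdot|$ for the $\ell^2$ norm of a sequence, and $D\xi_j=\xi_{j+1}-\xi_j$. The symbol $o(1)$ denotes terms that vanish as $\eta\to0$, uniformly in $j$ and in the tail.

\smallskip
\emph{Part 1: linearization.} Along a tail, put $q_j=(c_jh+\Theta_j)\circ\psi$. Lemma~\ref{lem:proj} and $v_j=o(1)$ give
\[
\nabla q_j(\xi_j)=\nabla(\Phi\circ\psi)(\xi_j)+\nabla\psi(\xi_j)^\top\nabla F(x_j)^\top v_j=\Sigma\xi_j+J^\top v_j+o(1)\|\xi_j\| .
\]
For $\|\xi\|\le\eta$, the chain rule gives $\nabla^2q_j(\xi)=Q_j+o(1)$. Here $Q_j=Q(y_j)+(\Pi\zeta_j)(\Pi\zeta_j)^\top$ and, with $\bar c=1/g(\bar x)$,
\[
Q(y):=\tau I+\rho J^\top J+\nabla^2\bigl[\bar c\,h\circ\psi+\ip{\nabla\ell(\bar x)-\bar c^{\,2}h(\bar x)y}{\psi}\bigr](0).
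\]
The $x$-subproblem is $\tau$-strongly convex, so $q_j(\xi)\ge q_j(\xi_{j+1})+\frac\tau2\|\xi-\xi_{j+1}\|^2$. Consequently,
\begin{equation}\label{eq:L1}
\Sigma\xi_j+J^\top v_j+Q_jD\xi_j=o(1)(\|\xi_j\|+\|\xi_{j+1}\|),\qquad Q_j\succeq(\tau-o(1))I .
\end{equation}

Now take two tails with the same first term, and let $\delta$ denote their difference. Then $\delta\xi_0=0$ and $\delta w_0=0$. The first identity in \eqref{eq:dual} gives
\[
\delta e_j=-(H+\rho I)^{-1}\delta w_j+o(1)(\|\delta w_j\|+\|\delta\xi_j\|).
\]
With $t_j=\|\delta w_j\|+\|\delta\xi_j\|+\|\delta\xi_{j+1}\|$, the other two identities become
\begin{equation}\label{eq:L2}
\delta w_{j+1}=R_1\delta w_j-HJ\,D\delta\xi_j+o(1)t_j,\qquad \delta v_j=R_2\delta w_j+o(1)t_j,
\end{equation}
where $R_1=I-r\rho(H+\rho I)^{-1}$ and $R_2=I-(1+r)\rho(H+\rho I)^{-1}$. The eigenvalues of $H$ lie in $[-L,L]$, so $\|R_1\|\le\chi$ and $\|R_2\|\le\kappa$. Taking $\ell^2$ norms gives, for small $\eta$,
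\begin{equation}\label{eq:gain}
|\delta w|\le C|\delta\xi|,\qquad|J^\top\delta v|\le\gamma|D\delta\xi|+o(1)|\delta\xi| .
\end{equation}

\smallskip
\emph{Part 2: tails with the same first term have comparable size.} Let $\xi$ and $\xi'$ belong to two such tails. We show that, for small $\eta$,
\begin{equation}\label{eq:comparable}
|\xi'|\le C|\xi| .
\end{equation}
By \eqref{eq:L1}, $|J^\top v|\le C|\xi|$. So \eqref{eq:gain} gives
\[
|J^\top v'|\le\gamma|D\xi'|+C|\xi|+o(1)|\xi'| .
\]
Sum \eqref{eq:phi} along the second tail. Since $\nabla F(x_j')\Delta_j'=JD\xi'_j+O(\|\xi_j'\|^2+\|\xi_{j+1}'\|^2)$ and $v_j'=o(1)$, we get
\[
(\gamma+1)|D\xi'|^2\le C\|\xi_0\|^2+|J^\top v'|\,|D\xi'|+o(1)|\xi'|^2 .
\]
These two inequalities imply $|D\xi'|+|J^\top v'|\le C|\xi|+o(1)|\xi'|$. As $\Sigma$ is invertible, \eqref{eq:L1} for the second tail now gives $|\xi'|\le C|\xi|+o(1)|\xi'|$. This proves \eqref{eq:comparable}.

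\smallskip
\emph{Part 3: choice of a reference run.} Suppose that $x_k\to\bar x$ with positive probability.

Condition on the past and on $d_k$, and suppose that $x_k\ne\bar x$. If $x_{k+1}=\bar x$, then optimality along $\cM$ forces $\ip{\zeta_k}{\bar x-x_k}\Pi\zeta_k$ to equal a vector that does not depend on $\zeta_k$. This is a nontrivial polynomial equation in $\zeta_k$. So, almost surely, $x_k\ne\bar x$ for all $k$.

Let $E_{i,K}$ be the event that $\{z_k\}_{k\ge K}$ is a $(1/i)$-tail. By Theorem~\ref{th:trans}, a run converging to $\bar x$ lies, for each $i$, in some $E_{i,K}$. By L\'evy's zero--one law, the conditional probability of $E_{i,K}$ given the first $k$ draws tends almost surely to the indicator of $E_{i,K}$. We can therefore fix a run with $x_k\to\bar x$ and $x_k\ne\bar x$ that has the following property.
\begin{quote}
$(*)$ Let $\eta>0$, and let $\mathcal U$ be a set of sequences $(\zeta_j,d_j)_{j\ge0}$ of positive probability. For all large $k$, some element of $\mathcal U$ generates an $\eta$-tail starting at $z_k$.
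\end{quote}

Along this run, $\vartheta^{-k}\|\Delta_k\|\to0$ for some $\vartheta\in(0,1)$, and $\Delta_k\ne0$ infinitely often. Hence there are infinitely many $k$ with $\sigma_k:=\|\Delta_k\|>0$ and $\|\Delta_{k+j}\|\le\vartheta^j\sigma_k$ for all $j\ge0$. For these $k$, the tail of the reference run starting at $z_k$ satisfies $|\xi|\le C\sigma_k$. By \eqref{eq:L1}, the vectors
\[
p_k:=-\bigl(\Sigma\,\Pi(x_k-\bar x)+J^\top v_k\bigr)/\sigma_k
\]
are bounded, and bounded away from zero for large $k$. Pass to a subsequence with $p_k\to p\ne0$.

\smallskip
\emph{Part 4: two continuations.} Choose a unit vector $d$ for which $\partial g(\bar x)[d]$ is a single point $\bar y$. Almost every $d$ has this property. Put $Q=Q(\bar y)$, and fix $\zeta\in T$ with $\|\zeta\|<1$.

Apply $(*)$ to shrinking neighborhoods of longer and longer prescribed finite sequences. Along a further subsequence of $k$, this yields two $\eta_k$-tails starting at $z_k$, with $\eta_k\to0$. We arrange that, for each fixed $j$, the draws $(\zeta_j,d_j)$ of both tails tend to $(0,d)$, except that $\zeta_0\to\zeta$ in the second tail. By (T2), $y_j\to\bar y$ in both tails. In particular $Q\succeq\tau I$, by \eqref{eq:L1}.

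By \eqref{eq:comparable}, both tails satisfy $|\xi|\le C\sigma_k$. Let $\delta$ denote the second tail minus the first. By \eqref{eq:gain}, we may assume that $(\delta\xi_j,\delta w_j)/\sigma_k\to(X_j,Y_j)$ for each $j$, where the limit sequence is bounded and $X_0=0$, $Y_0=0$. Passing to the limit in \eqref{eq:L1} and \eqref{eq:L2} gives
\begin{align*}
\Sigma X_j+J^\top R_2Y_j+Q(X_{j+1}-X_j)&=0&&(j\ge1),\\
Y_{j+1}-R_1Y_j+HJ(X_{j+1}-X_j)&=0&&(j\ge0).
\end{align*}
At $j=0$, \eqref{eq:L1} gives $X_1=(Q+\zeta\zeta^\top)^{-1}p-Q^{-1}p$, that is,
\begin{equation}\label{eq:X1}
QX_1=-\frac{\ip{\zeta}{Q^{-1}p}}{1+\ip{\zeta}{Q^{-1}\zeta}}\,\zeta .
\end{equation}

For $t>1$, multiply the two recursions by $t^{-j}$ and sum. With $\widehat X=\sum_jt^{-j}X_j$, this yields $\Lambda(t)\widehat X=QX_1$, where
\[
\Lambda(t):=\Sigma+(t-1)\bigl[Q-J^\top R_2(tI-R_1)^{-1}HJ\bigr].
\]
The matrix $\Lambda(t)$ is continuous on $[1,\infty)$. It is symmetric, because $R_1$ and $R_2$ are functions of $H$. It has a negative eigenvalue at $t=1$ and is positive definite for large $t$. So $\Lambda(t)p'=0$ for some $t>1$ and some nonzero $p'\in T$, neither of which depends on $\zeta$.

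It follows that $\ip{p'}{QX_1}=0$. By \eqref{eq:X1}, $\ip{\zeta}{Q^{-1}p}\ip{\zeta}{p'}=0$ for all $\zeta\in T$ with $\|\zeta\|<1$. This is impossible, since $Q^{-1}p$ and $p'$ are both nonzero.
\end{proof}

\begin{theorem}\label{th:min}
Suppose that Assumption~\ref{ass:family} holds and $\cS$ is convex. For almost every $\omega$ such that $\Phi$ is level-bounded, there is an at most countable set $\mathcal N\subseteq\cS$ with the following property. Let $x_0\notin\mathcal N$, let $r\in(0,2)$, let $\rho$ satisfy \eqref{eq:rho}, and let $\tau\ge\bar\tau$. Under \eqref{eq:random}, almost surely $z_k$ converges R-linearly to a point $z(\bar x)$ such that, for some $c>0$,
\[
\Phi(x)\ge\Phi(\bar x)+c\|x-\bar x\|^2\qquad\text{for all $x$ near $\bar x$.}
\]
\end{theorem}

\begin{proof}
Take $\omega$ as in Lemma~\ref{lem:generic}. Let $\mathcal N$ consist of those points of that lemma at which $\Sigma$ has a negative eigenvalue. The run is a descent run by Lemma~\ref{lem:bounded}, and it is sweeping almost surely. By Theorem~\ref{th:generic}, it converges linearly to $z(\bar x)$, and $\bar x$ is nondegenerate. Since $\mathcal N$ is countable, Lemma~\ref{lem:saddle} shows that $\bar x\notin\mathcal N$ almost surely. Then $\Sigma$ is positive definite, and Theorem~\ref{th:trans}(iii) applies.
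\end{proof}

\section{Examples}\label{sec:ex}

In the examples below, $\cS=[-1,1]$, $F(x)=x$, $M=1$ and $f(u)=\omega u$ with $|\omega|<1$. We take $\phi_k(x)=\frac\tau2x^2$, $u_0=x_0$ and $\lambda_0=\omega$. Then $u_k=x_k$ and $\lambda_k=\omega$ for all $k$.

\begin{example}[The KL exponent does not give the linear rate]\label{ex:kl}
For an integer $N\ge2$, let
\[
h(x)=1+3|x|,\qquad g(x)=1+|x|+\tfrac N{N+1}|x|^{1+1/N}.
\]
Here $\cA_\beta(0)=[-3,3]$ and $\cB(0)=[-1-\omega,1-\omega]$. So $0$ is nondegenerate along $\cM=\{0\}$, and every descent run that clusters there converges linearly.

Such a run has $y_k=1$ infinitely often if it is sweeping. We have $g^*(1+t)=-1+t^{N+1}/(N+1)$ for $t\ge0$. At $Z_t=(0,0,\omega,1,1+t,\omega)$ with small $t>0$,
\[
P(Z_t)-P(Z_0)=\frac{t^{N+1}}{N+1},\qquad\Bigl(0,0,0,\frac{2t^{N+1}}{N+1},t^N,0\Bigr)\in\partial P(Z_t).
\]
For every $\omega\in(-1,1)$, any KL exponent of $P$ at $Z_0$ is therefore at least $N/(N+1)$. Thus \cite[Theorem 3.14]{source} certifies only a sublinear rate for these runs.
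\end{example}

\begin{example}[A selection rule is needed]\label{ex:stuck}
Let $h(x)=1+|x|$, $g(x)=1+3\max\{x,0\}$ and $x_0<0$. Let $y_k$ be the subgradient of least norm. Then
\[
x_{k+1}=\min\Bigl\{0,\ x_k+\frac{1-\omega}{\rho+\tau}\Bigr\},
\]
so the run stops at $0$. The left and right slopes of $\Phi$ at $0$ are $\omega-1$ and $\omega-2$, and both are negative. The limit is lifted critical but not critical, for every $\omega\in(-1,1)$.
\end{example}

\begin{example}[The exceptional set is needed]\label{ex:slow}
Let $h(x)=1+x^4$, $g=1$, $\omega=0$ and $x_0>0$. Then $x_k-x_{k+1}=4x_{k+1}^3/(\rho+\tau)$. Hence $x_k\downarrow0$ and $x_{k+1}/x_k\to1$, so the convergence is not linear.
\end{example}

\begin{remark}[Superlinear rates]
The linear rate cannot be improved in general. If $\lambda_0\neq\omega$ in these examples, then $\lambda_k-\omega=(1-r)^k(\lambda_0-\omega)$, which is exactly linear for $r\neq1$.

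Nor can a KL inequality for $P$ give a faster rate. At any critical point of $P$, move only $u$, by a distance $t$. Since $\rho>L$, the function $P$ is strongly convex in $u$, so it increases by at least $ct^2$. Meanwhile $\dist(0,\partial P)\le Ct$, because $u$ enters only through terms with locally Lipschitz gradients. Hence $P$ never has a KL exponent below $1/2$ at a critical point, and the finite and superlinear cases of \cite[Theorem 3.14]{source} do not occur.
\end{remark}

\section{Conclusions}\label{sec:concl}

For generic data, BPLADMM identifies a manifold on which the numerator and the denominator are both smooth. This gives linear convergence without a KL or error bound assumption. The freedom already present in the method then improves the limit. Sweeping subgradients make it Fr\'echet critical, and on a convex set random rank-one kernel terms make it a local minimizer almost surely. The results are asymptotic: we do not bound the identification time or the linear factor in terms of the data.

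\end{document}
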